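# A Max-Flow Algorithm with Little Traffic on Every Link

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

A network can compute its own maximum flow by passing messages. We show that it can do so with very little communication on every link at once. Fix ε > 0. Consider a connected asynchronous network with n processors, two-way links, and directed integer capacities at most U. Our algorithm finds an exact maximum flow and a minimum cut. With high probability, each link carries O(n^ε log 2U) messages of O(log n) bits during the whole execution.

Between its steps, a processor stores O(n^ε + log U) bits per incident link. Randomness is used only for routing, and the output is always correct. We bound the running time only by the total number of messages.

**Keywords:** network flow, distributed algorithm, message complexity, congestion, local memory.

## 1. Historical Background

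In 1985, Goldberg [Gol 1985] introduced the push-relabel method and studied it on a network whose processors have memory proportional to their degree. His algorithm takes O(n²) pulses and sends O(n³) messages. Cheriyan and Maheshwari [CM 1989] reduced the messages to O(n²√m), where m is the number of links. For bipartite matching, Õ(n²) messages suffice [DPPPR 2025].

Most later work counts rounds. Undirected flows can be approximated in almost optimal time [GKKLP 2015]. The exact algorithm of de Vos [Vos 2023] solves about √n linear systems on the whole network. Shortest paths can be found with polylogarithmically many messages per link [GT 2024], but we know of no comparable result for exact flows.

A bound for each link also bounds the traffic across every cut. Even a single cut is difficult. If the arcs are divided between two parties, the published protocols use Õ(n) bits for bipartite matching [BBEMN 2022] and Õ(n^{3/2}) bits for maximum flow [GJ 2025], [BSW 2026]. Sequential algorithms now run in almost linear and near-linear time [CKLPPS 2022], [Wice 2026]. Simulating them does not suffice, since most memory accesses might cross the same link.

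Our algorithm divides the network into a tree of sequential machines. Each machine shows its parent a small graph of virtual edges, backed by reserved capacity. A machine that becomes busy makes its reports coarser. The main result is Theorem 3.

We use two data structures of [CKLMP 2024] and the expander algorithms of [CS 2020], [GRST 2021], and [Li 2021]. Several ideas are also borrowed. Descent along minimum-ratio cycles follows [CKLPPS 2022]. Our layers are greedy spanners [ADDJS 1993], stacked as in [Kou 2014], with overused edges retired as in [CKLMP 2024]. The way expired objects pay for new ones was suggested by [AV 1995]. Expanders were used to simulate centralized algorithms in [GL 2018].

## 2. Definitions and Notation

The network is a connected simple graph with source s and sink t. Each link has an integer capacity in [0, U] in each direction, known to both ends. Processors have distinct O(log n)-bit names and know n and U. Messages have O(log n) bits and may cross a link in either direction.

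Sections 3 and 4 concern the following *core problem*. A directed graph has n vertices and n^{O(1)} arcs. Its nonnegative integer capacities c_e sum to less than Z = n^{O(1)}, and its maximum flow value is F*. We add a *return arc* (t, s) of capacity Z.

The arcs are divided among *parties*, which form a rooted tree of constant depth L. The root owns the return arc. Each party is a RAM with words of polylogarithmic length, and it talks only to its parent and children.

A *terminal* of party C is a vertex incident both to an arc owned in the subtree of C and to an arc owned elsewhere. Each party knows its terminals and a bound k_C on their number, with 1 ≤ k_C ≤ n^{O(1)}. Put

$$N_C = k_C + (\text{number of arcs owned by } C) + \sum_{C' \text{ child of } C} k_{C'} .$$

Given an inverse polynomial τ ≤ 1/1000, we want a circulation x such that

$$-\tau \le x_e \le c_e+\tau \ \text{ for all } e, \qquad x_{(t,s)} \ge \tfrac34F^*-\tfrac1{10}. \tag{1}$$

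Let γ = n^{o(1)} be large enough for the facts quoted below, and at least log² n. We write a ≲ b if a ≤ γ^c b, where the constant c depends only on L. Let K be a constant power of γ with exponent much larger than all these constants, none of which depends on K. Put η = K^{−L−2}.

The following deterministic structures are from [CKLMP 2024]. They apply to polynomially many updates and to lengths between n^{−O(1)} and n^{O(1)}. Each takes amortized time γ per vertex, edge, and operation.

**Fact 1** (dynamic neighborhood covers): Fix ρ > 0. For an undirected graph under edge insertions and deletions, one can explicitly maintain a forest with some marked vertices, and a map of the forest into the graph, such that:

- each forest edge maps to an edge or to a vertex;
- each edge has at most γ preimages, and each vertex has at most γ marked preimages;
- two vertices at distance at most ρ have marked preimages in a common tree;
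- the tree path between two marked vertices maps to a walk of length at most γρ.

The source assumes bounded degree. The general case follows by replacing each vertex with a path of negligible length.

**Fact 2** (minimum-ratio cycle solver): Fix Γ > 0. One can store a graph with a flow f, positive lengths φ, and gradients g, under insertions of edges, changes of φ_e and g_e, and queries of f_e. On request, the solver does one of two things:

- it adds to f a circulation Δ with Σφ_e|Δ_e| ≤ Γ ≤ −g·Δ, and lists the edges whose flow has moved by more than Γ/φ_e since they were last listed or changed;
- it certifies that g·Δ ≥ −γΣφ_e|Δ_e| for every circulation Δ.

In the second case, shortest path duality gives vertex potentials π such that

$$|g_e-\pi(v)+\pi(u)|\le\gamma\varphi_e \quad\text{for every edge } e=(u,v). \tag{2}$$

We run Fact 1 at every *scale* ρ, that is, at each power of two in the range of possible distances. It then supplies, for any connected pair u, v, a walk of length ≲ dist(u, v).

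In each tree we keep the marked preimages of terminals in a balanced search tree, in Euler tour order. The pairs of terminals given by the edges of these search trees are the *candidates* of scale ρ. They have the following properties:

- The ends of a candidate are at distance at most γρ.
- Terminals at distance at most ρ are joined by a chain of O(log n) candidates.
- With k terminals there are ≲ k candidates, and an update changes ≲ 1 of them, amortized.

A *strand* is a walk supplied by Fact 1, together with a positive *width*. Strands can be long, so we keep track of them lazily. The next lemma is proved in Section 5.2. Edges of walks are counted with multiplicity.

**Lemma 1:** Consider a graph whose lengths ℓ_e are powers of two, under edge insertions and length changes. Let q be its initial size plus the number of updates. Strands may be added, narrowed, and removed, and a parameter κ may be doubled O(log n) times. One can maintain a *load* z_e for each edge and a nondecreasing *price* for each strand, with the following properties. Here the *value* of a strand is its width times its price.

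(a) A price is at least the current length of the strand. It is ≲ the sum, over the strand's edges, of their largest lengths since it was added.

(b) The load z_e is at least the total width through e. Moreover, Σℓ_e z_e ≲ (total value) + qκ.

(c) Loads rise only when a strand is added. A strand of value ≲ κ raises each z_e by ≲ κ/ℓ_e. The sum of ℓ_eΔz_e over all rises is ≲ (sum of initial values) + qκ.

(d) The time spent at one value of κ is ≲ q + (strand operations so far) + (value added or removed during that period)/κ.

We describe arithmetic as exact. All parameters have polynomial range, so errors of n^{−c}, for a large constant c, are absorbed by the slack in the estimates and by the rounding in Section 5.4.

## 3. Algorithm Description

Each party offers its parent virtual edges between its terminals, called *pipes*. Parent and child keep separate values for the flow on a pipe, and a penalty holds the two values close. The child reserves paths on which the difference can be routed at the end. Thus small changes need not be reported. A party that does much work doubles its *budget*, which enlarges its reserves and makes its steps coarser.

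Figure 1 gives the control structure. The algorithm is SETTLE(root), started from zero flow. Initially every child has the unsent news "start". A party is *settled* when its last call has returned.

```
procedure SETTLE(C);
repeat
    while some child has unsent news do begin
        send the news;  SETTLE(child);  enter the child's changes;
    end;
    apply once the first applicable rule among
        GROW, EXPIRE, PUSH, TIGHTEN, RESIZE, LOOSEN, COVER;
until no rule applies;
```

*Figure 1: Summary of the Algorithm*

Fix a party C and drop the subscript. Its budget B starts at an inverse polynomial so small that Y₀ = KΣ_C B_C ≤ 1/n. An *epoch* is a period in which B is constant. Put

$$W=\frac{B}{kK},\qquad w=\frac{B}{NK},\qquad \kappa=\frac wK,\qquad \Gamma=\eta^3w,\qquad M=\Big\lceil \frac{K^2N}{k}\Big\rceil .$$

Let w₀ be an inverse polynomial smaller than every initial w. The graph G_C consists of the terminals of C, its own arcs, and the terminals and pipes of its children. The party applies Fact 1 and Lemma 1 to G_C, ignoring directions.

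**Arcs.** An arc with flow f_e has two *slacks*, σ⁻ = f_e + τ and σ⁺ = c_e + τ − f_e. Its *energy* is ψ(σ⁻) + ψ(σ⁺), where

$$\psi(\sigma)=w\ln\frac{3Z}{\sigma}+w_0\exp\frac{z_e+\tau}{\sigma}.$$

Put P^± = −ψ′(σ^±) and P_e = P⁺ + P⁻. The length ℓ_e is set to a power of two within a factor √2 of P_e. It is set again whenever P_e leaves [ℓ_e/2, 2ℓ_e].

**Pipes.** A pipe a = (u, v) offered by C is backed by *routes*. A route is a chain of strands of equal width from u to v in G_C. Let r_a be the total width of the routes and X_a their total value. The pipe also has four parameters.

- Its length ℓ_a is doubled whenever X_a > r_aℓ_a.
- Its *play* d_a measures the disagreement that it tolerates.
- Its *deposit* b_a is positive while the pipe is *fresh*, and zero once it is *stale*.
- Its *reported load* ẑ_a follows its load z_a in the parent's graph. When z_a leaves [ẑ_a − 2d_a, ẑ_a], the parent sends a *load report* that sets ẑ_a = z_a + d_a.

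Pipes are never deleted. The parent holds a flow f_a on the pipe, and C holds a flow y_a. The energy of the pipe is

$$\Psi_a=w_0\cosh\frac{f_a-y_a}{d_a}.$$

**Flows.** The solver of C stores a circulation on G_C together with the reverses of C's own pipes. These reverses carry the values y_a. Let *val* be the flow on the return arc, and put

$$\Phi=(\text{sum of all energies})-\mathit{val}.$$

The stored gradients are the partial derivatives of Φ, computed from the flows last read or reported. The solver's lengths are φ_e = ℓ_e/(16γ) for an arc and φ_a = η(W + Ψ_a)/d_a for a pipe. In formulas about a pipe, W always belongs to the party that offers it. An edge is refreshed when the solver lists it or any of its data changes.

When either side reads a pipe flow that differs from its last report by at least ηd_a/32, it sends a *flow report*. A *revision* of a pipe is its birth or a change of ℓ_a, d_a, or W. At a revision the child sends the new parameters, and both sides exchange their exact flows. A new budget is also announced to the children.

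**Layers.** At each scale, C keeps M private graphs and one public graph on its terminals, called *layers*. The edges of a private layer are single strands, called *pieces*. The edges of the public layer are fresh pipes.

A *search* in a layer uses Fact 1 with unit lengths and radius 2⌈log₂ n⌉. It either finds a simple path of ≲ 1 edges or shows that the distance exceeds the radius. An edge is added only after a failed search. Hence a layer has no cycle of at most 2⌈log₂ n⌉ edges. It therefore has no subgraph of minimum degree three, and so it has fewer than 2k edges.

A *witness* for a candidate is a path found for it in the public layer of its scale. The witness is erased when the candidate disappears or one of its pipes becomes stale. A pipe that has been used in R = ⌈NK³/k⌉ witnesses *retires* from the layer. It becomes stale as soon as no current witness uses it.

**Activity.** Let S_C be the sum of the initial values of C's strands. Let X_C be S_C plus the sum, over all price rises, of the rise times the current width. Thus X_C counts all the value these strands have ever acquired. Let D_C be the sum of Γ over C's successful pushes.

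The *activity* A_C is D_C + X_C, plus charges for the reports on C's own pipes. The charge is W for a load report and η²W for a flow report.

**Rules.**

GROW. If A_C > K²B, or W is less than the parent's w, double B. Restart the solver with the current flow and the new Γ.

EXPIRE. Remove a piece of scale ρ that dates from an earlier epoch or has price above Kρ. Alternatively, make stale a fresh pipe of scale ρ that dates from an earlier epoch or has length above Kρ. In both cases the edge leaves its layer.

PUSH. Call the solver. The rule applies if the solver adds a circulation.

TIGHTEN. If d_aℓ_a > 4W, multiply d_a by 1 − 1/γ.

RESIZE. The *target* of a is ẑ_a + b_a + Kd_a. If r_a exceeds the target, narrow or remove routes until they agree. If r_a is smaller, add a route consisting of one strand of length ≲ dist(u, v). Its width is the smaller of κ/ℓ_a and the deficit.

LOOSEN. If d_aℓ_a < W, double d_a.

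COVER. Take a candidate (u, v) of scale ρ that has no witness, and search all layers of that scale.

1. If the public layer has a path, record it as the witness.
2. Otherwise, if some private layer has no path, add to it a piece from u to v of length at most γρ and width 2KW/(Mρ).
3. Otherwise, take the M paths out of the private layers and make them the routes of a new fresh pipe a. Put a in the public layer, with ℓ_a = ρ, d_a = W/ρ, b_a = KW/ρ, and ẑ_a = f_a = y_a = 0.

Every new strand has value ≲ κ. For RESIZE, this holds because some existing route has length at most X_a/r_a ≤ ℓ_a.

**Remark:** A short path between two terminals may have very little spare capacity, and such paths may appear and vanish far more than k times. The private layers keep these changes from the parent. Loading a thin path with pieces makes it long. The parent hears of a connection only after a substantial width has been collected for it.

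## 4. Correctness of the Algorithm

We first work under the following hypothesis.

(H) The energies sum to at most 2Z, and no budget exceeds Z.

The arguments of the exponentials are then O(log n), so

$$z_e+\tau\le\gamma\sigma^\pm,\qquad |f_a-y_a|\le\gamma d_a. \tag{3}$$

By induction from the leaves, all slacks, lengths, and plays lie between n^{−O(1)} and n^{O(1)}. Each party has O(log n) epochs and O(log n) scales.

One step increases a budget or an energy by at most a constant factor; for pushes and new strands, see the proof of Claim 1. Our estimates therefore hold through the first step that might violate (H). Lemma 2 shows that there is no such step.

**Claim 1:**

(i) Every pipe satisfies r_a ≥ ẑ_a + b_a, r_a ≥ z_a, and r_a ≥ Kd_a/2.

(ii) A pipe has ≲ 1 revisions.

(iii) During a call of the solver, each stored gradient is within φ_e/2 of the true derivative. A successful push lowers Φ by at least Γ/2.

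**Proof:** The inequalities in (i) hold at birth and survive RESIZE and TIGHTEN. LOOSEN applies only when r_a equals its target, so it preserves them too. The parent adds strands only while the child is settled. At that time r_a equals its target, d_aℓ_a ≥ W, and the parent's κ is at most W/K. By Lemma 1(c), z_a rises by less than d_a. Hence ẑ_a rises by at most 2d_a, which the term Kd_a covers.

For (ii), ℓ_a and W double O(log n) times. Initially d_aℓ_a ≥ W, and only a doubling of W can break this inequality. So d_a doubles O(log n) times, and it is tightened O(γ log n) times.

For (iii), consider a pipe first. On either side, unlisted flow movement is O(Γ/φ_a) = O(η²d_a). So f_a − y_a is known to within ηd_a/16. Since Ψ_a″ = Ψ_a/d_a², the error in the gradient is at most φ_a/2.

For an arc with smaller slack σ, (3) gives

$$P_e\ge \frac w\sigma,\qquad \Big|\frac{\partial P_e}{\partial f_e}\Big|,\ \frac{\partial P_e}{\partial z_e}\lesssim \frac{P_e}{\sigma},\qquad \frac{\partial P_e}{\partial w}\le\frac2\sigma,\qquad \frac{\partial\psi}{\partial z_e}\lesssim P_e. \tag{4}$$

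Unlisted movement is ≲ η³σ, so the error in the gradient is ≲ η³P_e. This is below φ_e/2. A push therefore changes Φ by at most g·Δ + ½Σφ_e|Δ_e| ≤ −Γ/2. Likewise, a new strand raises z_e by ≲ κ/ℓ_e ≲ σ/K, which changes the energy and P_e by a factor 1 + o(1). •

**Claim 2:** Suppose the length ℓ of an arc is raised. Measured since the length was last set, let

$$h=\ell\cdot(\text{total movement of } f_e+\text{total rise of } z_e)+(\text{rise of } w).$$

Then z_eℓ ≲ h. If w has not changed, then also w ≲ h.

**Proof:** During this period P_e = O(ℓ), and P_e has risen by Ω(ℓ). Let σ be the smallest slack in the period. By (4), ℓσ ≲ h. If w is fixed, then w ≲ ℓσ, which gives the second assertion.

If the load stayed above half its final value z_e, then (3) gives z_e ≤ 2γσ. Otherwise the load rose by at least z_e/2. In both cases z_eℓ ≲ h. •

**Claim 3:** The graph G_C has q ≲ NK³. The party creates ≲ Kk pipes, of which ≲ k are fresh at any time. In one epoch it creates ≲ KB/κ pieces and ≲ NK⁴ witnesses.

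**Proof:** We use induction from the leaves. The children's pipes cause ≲ KN updates.

Pushes and new strands occur only while A_C ≤ K²B. So in an epoch with budget B, flow movements and load rises on arcs, weighted by length, total ≲ K²B + qκ. By Claim 2, the epoch has

$$\lesssim N+(K^2B+q\kappa)/w \lesssim NK^3+q/K$$

rises of arc lengths. Between consecutive rises, a length falls O(log n) times. Summing over epochs and absorbing the term q/K gives q ≲ NK³. In particular,

$$q\kappa\lesssim KB. \tag{5}$$

Now fix an epoch. A pipe that expires because ℓ_a > Kρ has had value at least b_aKρ/2 = KB/(2k). Distinct pipes have distinct strands, and X_C ≤ K²B whenever EXPIRE runs. So at most 2Kk pipes expire in this way.

Each of them erases at most R witnesses, and ≲ NK³ candidates ever appear. Hence ≲ NK³ + RKk ≲ NK⁴ witnesses are recorded. Each has ≲ 1 edges, so ≲ Kk pipes retire. The public layers hold ≲ k pipes, so there are ≲ Kk births. A fresh pipe lies in a public layer or on one of the ≲ k current witnesses.

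The private layers hold ≲ kM ≲ B/κ pieces. A piece that expires by price has value at least Kκ, so there are at most KB/κ of those. Births consume ≲ MKk ≲ KB/κ pieces. •

**Claim 4:** If the children of C are settled and PUSH does not apply, then each pipe of C has

$$\Psi_a\lesssim W+d_aX_a/r_a .$$

If C is settled, then the stored values on both sides of the pipe satisfy |g_a| ≲ ℓ_a and φ_a ≲ ηℓ_a.

**Proof:** We use induction from the leaves. Since C has a pipe, it is not the root. Thus each edge e of G_C has |g_e| + γφ_e ≲ ℓ_e.

Some route of a has length at most X_a/r_a. Add (2) along this route and the reversed pipe. With Claim 1(iii), we obtain

$$|\Psi_a'|\lesssim X_a/r_a+\eta(W+\Psi_a)/d_a .$$

Since cosh ≤ 1 + |sinh|, we have Ψ_a ≤ w₀ + d_a|Ψ_a′|. Absorbing the term ηΨ_a proves the first assertion.

In a settled party, X_a/r_a ≤ ℓ_a and W ≤ d_aℓ_a ≤ 4W. Hence Ψ_a ≲ W, and the second assertion follows. Unreported movement by the parent affects only the constants. •

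Let I_C be the sum of ℓ_eΔz_e over load rises in G_C. Let J_C be the sum of z_eΔℓ_e over length rises in G_C. Write I, J, S, X, D, A for the sums over all parties, and put Y = KΣ_C B_C.

**Claim 5:** At all times, I + S ≲ Y, J + X + A ≲ D + Y, and Y ≲ Y₀ + D/K.

**Proof:** Call a report *ordinary* if the same sender has made a report of the same kind since the pipe's last revision. There are ≲ Kk other reports on the pipes of C, with total charge ≲ B.

Before an ordinary load report, z_a has moved by at least d_a, and d_aℓ_a ≥ W. So the charges for ordinary upward reports are bounded by the pipe's contribution to the parent's I. The sum of ℓ_a|Δz_a| over falls of load is at most the pipe's contribution to I + J, and this bounds the charges for downward reports. An ordinary flow report follows a movement of φ-length at least η²W/32. Therefore

$$A\lesssim D+X+I+J+Y. \tag{6}$$

Next we bound S_C. The pieces contribute ≲ KB, by Claim 3. Between two revisions of a pipe, RESIZE adds width at most Kd_a, plus 2d_a for each upward report, by Claim 1(i). It does so only if d_aℓ_a ≤ 4W, and the new strands have price ≲ ℓ_a. Hence

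$$S_C\lesssim KB+(\text{contribution of the pipes of } C \text{ to the parent's } I).$$

By Lemma 1(c) and (5), I_C ≲ S_C + KB. Induction from the root gives I + S ≲ Y.

The largest length of an edge since a strand was added is at most its length at that time plus its later rises. Apply Lemma 1(a) to each slice of the strand's width, up to the time that slice is removed. Loads dominate widths, so X_C ≲ S_C + J_C.

By Claim 2, arcs contribute ≲ D + I + Y to J. When the length of a pipe doubles, z_aℓ_a ≤ r_aℓ_a < X_a. So the pipes of C contribute ≲ X_C to the parent's J. Induction from the leaves gives J + X ≲ D + Y, and (6) gives the same bound for A.

Finally, let p be the parent of C. By the rule GROW, B_C is at most its initial value plus

$$2A_C/K^2+2k_CB_p/N_p .$$

The numbers k_C of the children of p sum to at most N_p. Summing level by level gives Y ≲ Y₀ + (D + Y)/K, and we absorb the term Y/K. •

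**Lemma 2:** Hypothesis (H) always holds, and D ≤ 3·val + 1/10.

**Proof:** The initial energies and the doublings of w add ≲ Y to Φ. Load rises add ≲ I, by (4). A birth adds w₀. By (3), TIGHTEN adds O(Ψ_a), which is ≲ W + X_a/K by Claims 4 and 1(i). This happens ≲ 1 times per pipe. Nothing else raises Φ.

The total is ≲ Y + X/K ≲ Y₀ + D/K, and hence at most (1 + D)/100. By Claim 1(iii),

$$(\text{sum of energies})+0.49D\le \mathit{val}+0.01\le Z+1.$$

Since val ≥ −τ, this gives the bound on D. Also Y ≤ (1 + D)/100 ≤ Z, so (H) is preserved. •

Section 5.1 shows from these estimates that the algorithm stops. We now examine the final state, in which every party is settled.

**Claim 6:** The flows of the parties define a circulation x on the arcs, with x_{(t,s)} = val and |x_e − f_e| < min(σ⁻, σ⁺).

**Proof:** Put x = f at the root and proceed downward. Given x_a on its pipes, C spreads x_a − y_a over the routes of a in proportion to their widths. It adds the result to its own flow. This replaces each pipe by a flow with the same boundary, so conservation is preserved.

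We claim that |x_e − f_e| ≤ γz_e/K on every edge. If this holds in the parent's graph, then (3) gives

$$|x_a-y_a|\le\gamma z_a/K+\gamma d_a\le\gamma r_a/K .$$

Lemma 1(b) then gives the claim in G_C. For an arc, (3) gives γz_e/K ≤ γ²σ^±/K < σ^±. •

**Claim 7:** There is a single potential π on the vertices such that every arc e = (u, v) satisfies

$$\Big|\pi(v)-\pi(u)-\frac{\partial\Phi}{\partial f_e}\Big|\le \frac{P_e}2 .$$

**Proof:** Let π_C be the potential (2) of party C. We define π from the root downward, so that π − π_C is θ_C-Lipschitz for the lengths ℓ on G_C. At the root, take π = π_C and θ_C = 0.

Let p be the parent of C. The potential π is already defined on the terminals of C, and on no other vertex of G_C. Across a pipe a of C, the differences of π_p and of π_C both approximate Ψ_a′. By Claims 1(iii) and 4, they agree to within ≲ ηℓ_a. So π − π_C changes across a by ≲ (θ_p + η)ℓ_a.

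Take two terminals at finite distance d in G_C, and a scale ρ with d ≤ ρ < 2d. They are joined by O(log n) candidates of that scale. Each candidate has a witness of ≲ 1 fresh pipes, each of length at most Kρ. Thus π − π_C is θ_C-Lipschitz on the terminals, with

$$\theta_C\lesssim K(\theta_p+\eta).$$

A θ-Lipschitz function χ on the terminals extends to their components by v ↦ min_u(χ(u) + θ·dist(u, v)). Extend π − π_C in this way, and set it to zero on the other components.

After L levels, θ_C ≲ ηK^L = K^{−2}. The extension therefore contributes an error of at most P_e/4 on an arc. The error of π_C itself is at most 2γφ_e ≤ P_e/4. •

**Lemma 3:** The circulation x satisfies (1).

**Proof:** The capacity bounds follow from Claim 6. Let x* be a maximum flow, closed by the return arc. Potential differences are orthogonal to the circulation x* − x. The derivative ∂Φ/∂f_e equals P⁺ − P⁻, less 1 on the return arc. So Claim 7 gives

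$$F^*-\mathit{val}\le\sum_e\Big[(P^+-P^-)(x^*_e-x_e)+\tfrac12P_e|x^*_e-x_e|\Big]\le\tfrac32\sum_{e,\pm}P^\pm\max\big(0,\ \sigma^\pm(x)-\sigma^\pm(x^*)\big).$$

Here σ^±(x) ≤ 2σ^± and σ^±(x*) ≥ τ. A term therefore vanishes unless σ^± ≥ τ/2. In that case, if z_e ≤ σ^±, the exponent in ψ is at most 3 and P^±σ^± = O(w). Otherwise P^±σ^± ≤ 2ℓ_e z_e. Hence

$$F^*-\mathit{val}\lesssim Y+\sum_{\text{arcs}}\ell_ez_e .$$

It remains to bound the last sum. The current pieces of C have total value ≲ KB. Each pipe has

$$X_a\le\ell_ar_a\le\ell_az_a+4(K+2)W+\ell_ab_a .$$

There are ≲ Kk pipes. Only ≲ k of them are fresh, and these have ℓ_ab_a ≤ K²W. By Lemma 1(b) and (5),

$$\sum_{e\in G_C}\ell_ez_e\lesssim KB+\sum_{a\text{ offered by }C}\ell_az_a .$$

Induction from the root bounds the sum over arcs by ≲ Y. Thus F* − val ≲ Y₀ + D/K, so F* − val ≤ (1 + D)/100. Lemma 2 now gives (1). •

## 5. Analysis and Implementation Details

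### 5.1. Bound on the Number of Reports

**Theorem 1:** The algorithm solves the core problem. Each party C applies N_C·n^{o(1)} rules and exchanges k_C·n^{o(1)} words with its parent.

**Proof:** Fix an epoch. Each report adds at least η²W to A_C, and GROW has first priority. So there are at most K²B/(η²W) = kK³/η² reports, apart from a last batch of O(1) per pipe. There are ≲ Kk revisions. Each call and return is charged to the news that caused it. The construction in Claim 6 needs one further word per pipe.

The epoch has at most K²B/Γ + 1 = NK³/η³ + 1 pushes. Claims 1 and 3 bound the uses of EXPIRE, TIGHTEN, LOOSEN, and COVER.

For RESIZE, the proof of Claim 5 shows that the added widths, weighted by ℓ_a, total ≲ KB plus O(W) per load report. This is ≲ K²B, so ≲ NK⁴ strands of full width κ/ℓ_a are added. Every other use of RESIZE reaches the target, and is charged to a change of target.

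There are O(log n) epochs, and K and 1/η are n^{o(1)}. So the algorithm stops, and Lemma 3 applies. •

### 5.2. Sequential Implementation

**Proof of Lemma 1:** Keep the forests of Fact 1 in top trees [AHLT 2005] of height h = O(log n). A node of a top tree represents a path, which is the concatenation of the paths of at most two children, its *parts*. Any tree path is a concatenation of O(log n) such paths.

Treat a length change as the replacement of the edge by a new version, one doubling at a time. Keep every node ever formed, and call it an *object*. Ignore objects that map to empty walks. There are ≲ q objects, and a strand is a list of O(log n) of them.

The price of a leaf object is the largest length of its edge since that version was made. The price of another object starts as the sum of the prices of its parts. When the sum overtakes it, it is reset to 1 + 1/h times the sum. The price of a strand is the sum over its list. This gives (a). Each price changes ≲ 1 times, so we can afford to notify all its users.

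Each non-leaf object has a *supply*. The *demand* of an object is the total width of the strands that list it, plus the supplies of the objects of which it is a part. The load z_e is the total demand of the leaf objects for e. The *stock* of a non-leaf object is

$$\text{price}\times(\text{supply}-\text{demand}).$$

Supplies start at zero. When a stock leaves [0, 2κ], we reset the supply so that the stock equals κ, working from the top down. Nonnegative stocks give the first part of (b). Summing the stocks gives the second.

Only an addition can make a stock negative. It reaches an edge e through at most γ forest edges, each with at most h ancestors. Each ancestor adds at most κ/ℓ_e to the rise that it passes on. This proves the first two assertions of (c).

Now give each non-leaf object the debt max(0, κ − stock). A rise of demand increases the debt by at most the price times the rise. An upward reset clears the debt. It passes at most that amount to the parts, since their prices sum to at most its own. New objects and doublings of κ create total debt ≲ qκ, and price rises create none. What reaches the leaves bounds Σℓ_eΔz_e. This completes (c).

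For (d), use |stock − κ| instead of the debt. A reset moves at least κ of this quantity down one level, without increasing the total. A strand operation adds at most the value that it adds or removes. A new object, a price change, or a doubling of κ adds O(κ) per object concerned. Each unit passes through at most h resets, which gives (d). •

**Theorem 2:** For every fixed δ > 0, the core problem can be solved deterministically so that each party C takes N_C·n^{δ+o(1)} steps and exchanges k_C·n^{o(1)} words with its parent.

**Proof:** Keep the applicable rules in queues. Strands are added or narrowed only while X_C ≤ K²B. So the value added or removed in an epoch is ≲ K²B. By Lemma 1(d), Facts 1 and 2, and Theorem 1, all work other than layer searches takes N·n^{o(1)} steps. This includes Claim 6, which needs one downward pass through the objects.

Each use of COVER makes M + 1 searches. The total is therefore N(N/k)·n^{o(1)} steps. The root has no terminals and makes no searches.

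If another party has N/k > n^δ, replace it by a chain of O(1/δ) parties with the same terminals. The lowest one keeps the arcs and the children, and uses the terminal bound ⌈N/n^δ⌉. Going up, the bound falls by factors of at most n^δ until it reaches k. Every ratio N/k is now O(n^δ), and the depth is still constant. The original party simulates its whole chain. •

### 5.3. Distributed Implementation

We now build a tree of parties inside the network. We need two more deterministic results.

**Fact 3** [CS 2020]: In poly(1/β)·n^{o(1)} synchronous rounds, with O(log n) bits per edge per round, a graph can delete at most a fraction β of its edges so that every component has conductance at least poly(β)·n^{−o(1)}. In a bounded-degree graph of conductance α, any permutation of packets can be routed along paths in poly(1/α)·n^{o(1)} rounds.

**Fact 4** [GRST 2021], [Li 2021]: Let a multigraph with loops have m′ ≤ n^{O(1)} edges, and let β = n^{−δ}. In m′·n^{O(δ)} sequential time, one can partition its vertices, cutting at most γβm′ edges. Each part has conductance at least β, even after 1/(γβ) loops are added at each end of each cut edge.

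With Awerbuch's simplest synchronizer [Awer 1985], a synchronous round costs O(1) messages per edge.

**Lemma 4:** Let H be a bounded-degree graph with h vertices and conductance n^{−O(δ)}. Suppose that deterministic RAM programs have known step bounds totalling hT, where T ≥ 1, and use each vertex at most T times for input and output. Then H can run them with T·n^{O(δ)} stored bits per vertex and, with high probability, T·n^{O(δ)} messages per edge.

**Proof:** Number the vertices along a spanning tree. Use Fact 3 to embed a hypercube, with one or two of its nodes at each vertex, and record the paths.

The registers of a program form a token. Its memory is a binary trie indexed by addresses. An access reads the cells on one path of the trie and writes new copies of all of them. Thus each cell is written once and read at most once.

Give each program its own range of cell numbers, and store cell i at vertex i mod h. The tokens then visit each vertex T·polylog n times. Route each trip through a random hypercube node [VB 1981]. The sequence of visits does not depend on these random choices. Each hypercube edge has expected load T·polylog n, and a Chernoff bound completes the proof. •

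**Lemma 5:** Fix δ > 0, and suppose that each link carries O(1) arcs. The network can solve the core problem with n^{O(δ)} stored bits per link and, with high probability, n^{O(δ)} messages on each link.

**Proof:** We construct an expander hierarchy in the manner of [GRST 2021]. At level j, the processors are partitioned into *clusters*. A set E_j of links contains all links between different clusters. The ends of the links in E_j are *ports*.

The graph H_j has the ports as its vertices. Its edges are E_j, together with a bounded-degree expander, called a *gadget*, on the ports of each cluster. We maintain paths that embed H_j in the network with congestion n^{o(1)}. At level 0, the clusters are single processors and E₀ contains every link.

Apply Fact 3 to H_j with β = n^{−δ}. Assign a cluster to a component Q if Q contains more than half of its ports. The clusters assigned to Q form a *group*. Its *host* is the union of Q and their gadgets. An unassigned cluster forms its own group, hosted by its gadget. Each edge of H_j lies in at most two hosts.

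A host has conductance n^{−O(δ)}. To see this, take a set T of its vertices, complemented if necessary so that |T ∩ Q| ≤ |Q|/2. Inside Q, it cuts at least n^{−O(δ)}|T ∩ Q| edges. Suppose a gadget has i ports in T − Q. The gadget has at least i ports in Q. So either i/2 of its ports lie in T ∩ Q, or Ω(i) of its edges are cut. Summing over gadgets proves the assertion.

Call a link *internal* if it is an edge of some Q and joins clusters assigned to Q. Since gadgets expand, only O(β|E_j|) ports lie outside a majority of their gadget. Hence only O(β|E_j|) links are not internal.

By Lemma 4, each host now acts as a sequential machine. It forms the multigraph of its group's clusters and internal links. It adds ⌈1/β⌉ loops for each remaining port and applies Fact 4. The parts are the clusters of level j + 1. The set E_{j+1} consists of the non-internal links and the newly cut links. Thus

$$|E_{j+1}|=O(\gamma\beta|E_j|).$$

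Consider any cut in the multigraph of a part. Its size is at least 1/γ times the smaller number of new ports on its two sides. By [LR 1999], the new gadget has a fractional routing in that multigraph with congestion O(γ log n). Passing through the old gadgets costs another factor O(log n).

The machine finds an integral routing of congestion n^{o(1)} by the exponential-length rule [AAFPW 1997], with Fact 1 supplying approximate shortest paths. The paths have total length n^{o(1)} times the size of the host, which also bounds the time. The machine writes the routing tables at the vertices. This embeds H_{j+1}.

After O(1/δ) levels, E_j is empty and one cluster remains. The clusters of positive level are the parties. A cluster of level j + 1 owns the arcs on its links in E_j − E_{j+1}. Its terminals are among s, t, and the processors holding its ports. We take k_C to be its number of ports plus two.

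Each party runs on the host that created it. The numbers N_C on one host sum to O(size of the host). A port of C is a vertex of both C's host and its parent's host, held by the same processor. The words exchanged by the two parties are handed over at these ports in cyclic order. A waiting party parks its token at the next port in that order. Theorem 2 and Lemma 4 now give the bounds. •

### 5.4. Exact Flows

**Theorem 3:** For every fixed ε > 0, a connected asynchronous network as defined in Section 2 can compute an exact integral maximum flow and a minimum cut. With high probability, each link carries O(n^ε log 2U) messages. Between its steps, a processor stores O(n^ε + log U) bits per incident link. The output is always correct.

**Proof:** First suppose that the capacities are at most n². Lemma 5 gives a circulation x that satisfies (1). We round it by the method of [Coh 1995].

Clip each x_e to [0, c_e] and round it to O(log n) binary places. Send the resulting imbalances to s along a spanning tree, on auxiliary edges. Define the cost of a flow as

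$$(Z+2)\sum|\text{auxiliary flows}|-(\text{flow value}).$$

If τ is a small enough inverse polynomial, the cost is at most −val + 1/10.

Treat the fractional binary places from the last to the first. At each vertex other than s and t, an even number of edges carry an odd multiple of the current place value. Pair these edges, and pair as many as possible at s and t. This forms closed trails and at most one trail from s to t.

Each trail elects a leader, with O(log n) messages per edge [Fra 1982]. It then pushes one unit of the current place in a direction that does not increase the cost. Such a direction exists because the cost of each edge is linear between consecutive integers.

The final flow is integral. Its value is at most F* plus the total auxiliary flow. If any auxiliary flow remained, the cost would therefore exceed 1, which is impossible. So the flow is feasible, and its value is an integer at least 3F*/4 − 1/5. Hence its value is at least F*/2.

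For general U, introduce the bits of the capacities one at a time, doubling the current flow each time. After each bit, the residual network has maximum flow value at most m. Its capacities may therefore be capped at m. Then O(log n) repetitions of the procedure above make the flow maximum. Finally, a search from s in the residual network finds a minimum cut.

Successive stages are coordinated over a spanning tree and reuse the same storage. Taking δ to be a small constant multiple of ε completes the proof. •

## 6. Conclusions

An exact maximum flow can be computed with O(n^ε log 2U) short messages on each link, with high probability, for any fixed ε > 0. The traffic across every cut is then within this factor of the number of links in the cut. The bound is optimal up to the factor n^ε and the message length: on a path whose first link is the bottleneck, every later link must convey Ω(log U) bits.

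The storage per link is n^ε, whereas the algorithm of [Gol 1985] needs only a constant number of words. Our time bound is the total number of messages, O(mn^ε log 2U). It remains open whether the traffic per link can be made polylogarithmic, and whether it can be kept small in an algorithm that also takes few rounds.
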